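# Sigmoid Networks with Random Weights can prefer any Boolean Function, Threshold Networks cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider feedforward networks with inputs 0 and 1 and with independent Gaussian weights of mean zero, and ask how large the architecture can make the a priori probability of XOR or of any other boolean function. With threshold units, the expected Fourier spectrum is always that of a uniformly random function of a random subset of the inputs. In particular $n$-bit parity has probability at most $2^{-n-1}$. The same holds for infinitely wide layers of sigmoid units. Finite sigmoid networks obey no such law. For every nonconstant function $g$ there is a network that represents $g$ with probability above $1/10$, and that almost never represents anything but $g$, its negation or a constant. More generally, the a priori distribution on the nonconstant functions can be brought arbitrarily close to any distribution that is invariant under negation. Three different weight variances suffice.

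## 1 Introduction

A network with random weights represents a random function. Denker et al. [4] and Schwartz et al. [10] based a theory of generalization on the distribution of this function, the *a priori distribution*. In that theory, learning amounts to conditioning on the training patterns.

In their study of the simplest XOR network, Sprinkhuizen-Kuyper and Boers [13, section 1.3] examined this distribution for threshold units and for sigmoid units. They report an a priori probability for XOR of about 0.005 for the simplest network and about 0.0013 for the network with two hidden units. They infer that an incomplete training set will nearly always lead to some other function. Their motive was an automatic search for good architectures, and this suggests a question that appears not to have been asked. *Is XOR improbable because of these two architectures, or does no architecture make it probable?*

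We allow every feedforward graph, with independent Gaussian weights of mean zero. The answer depends on the transfer function.

### 1.1 Threshold networks

Valle-Pérez et al. [15] observed that random networks favour simple functions, and Mingard et al. [6] proved a bias towards unbalanced functions. For infinitely wide, fully connected networks, Yang and Salman [16] proved that the kernel eigenvalues decrease along the even degrees and along the odd degrees. They also observed that deep networks can approach white noise.

The expected squared correlation of a random network with a target is the *initial alignment* of Abbe et al. [2]. Shoshani and Shamir [11] showed that a single random threshold unit has exponentially small correlation with large parities. Abbe et al. [1] proved a corresponding bound for the gradient of a two-layer ReLU network with Gaussian weights. The results in [1, 2, 11, 16] use inputs $\pm1$ and concern particular architectures.

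For inputs 0 and 1 we determine the possible expected spectra of *all* threshold networks, whatever their depth, widths, shortcut connections and variances (theorem 4.1). None of them is better aligned with parity than a randomly filled truth table is.

### 1.2 Sigmoid networks

A sigmoid unit with large weights resembles a threshold unit, and we show that wide sigmoid layers obey the same restrictions as threshold units. One would therefore expect these restrictions to hold for all sigmoid networks. Our main result is that they fail completely. Apart from the symmetry under negation and the probability of the two constants, the a priori distribution of a sigmoid network is arbitrary (theorems 6.1 and 6.2).

The nearest earlier results use additional freedom. Simon et al. [12] realize every dot-product kernel by designing the transfer function. Teney et al. [14] found experimentally that the choice of transfer function can create a preference for complex functions. Gaier and Ha [5] evolved architectures that perform well with a random weight, but that weight is shared by all connections. In our networks every unit has the transfer function $1/(1+e^{-t})$ and all weights are independent. The variances take three values, which do not depend on the preferred function, so the function is stored in the wiring.

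### 1.3 Generalization

After conditioning on two patterns of the XOR problem, a threshold network represents XOR with probability at most $1/2$. A suitable sigmoid network represents it with probability arbitrarily close to one. In the same sense, every nonconstant boolean function of $n$ inputs can be learned from one positive and one negative example by a sigmoid network built for it.

Section 2 defines the networks and section 3 collects some formulas. Section 4 treats threshold networks and wide layers. Sections 5 and 6 contain the construction for sigmoid networks, and section 7 gives conclusions. Two limit theorems are proved in the appendix.

## 2 The networks and their a priori distributions

The patterns are the points $x$ of $\Omega=\{0,1\}^n$, $n\ge1$. A network is a finite directed acyclic graph. Its sources are the constant $X_0=1$ and the inputs $X_i=x_i$. Its other nodes are the *units*, one of which is the output unit. Every unit has a connection from $X_0$. Unit $j$ has net input

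$$z_j=\sum_i w_{ji}h_i ,$$

where the $h_i$ are the values of its predecessors. The weights $w_{ji}$ are independent Gaussians with mean zero and variances $p_{ji}>0$. There are two kinds of networks:

- In a *threshold network*, $h_j=1$ if $z_j>0$. Otherwise $h_j$ takes a low value, which may be fixed as $0$ or as $-1$ for each unit separately.
- In a *sigmoid network*, $h_j=f(z_j)$ with $f(t)=1/(1+e^{-t})$.

Boolean functions are written with values $\pm1$. The function $y$ represented by the network is the sign of the net input of the output unit. For a sigmoid network this means that outputs above $1/2$ count as TRUE. The a priori probability of $g$ is $\Pr(y=g)$. Reversing the weights into the output unit shows that

$$\Pr(y=g)=\Pr(y=-g). \tag{2.1}$$

We write $\langle g,g'\rangle=2^{-n}\sum_x g(x)g'(x)$. The parity functions $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$, $S\subseteq\{1,\dots,n\}$, form an orthonormal basis, and XOR is $-\chi_{\{1,2\}}$. The *spectrum* of a network is the family of numbers $\mathbb E\langle y,\chi_S\rangle^2$. These numbers add up to one.

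## 3 The transfer function with Gaussian input

We use the standard identities

$$f'=f(1-f),\qquad f(2t)=\frac{1+\tanh t}{2},\qquad f(t)=\frac12+\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega. \tag{3.1}$$

Let $K$ be a positive semidefinite matrix indexed by $\Omega$, and let $z=(z_x)$ have the Gaussian distribution $N(0,K)$. Define the matrix $F(K)$ by

$$F(K)(x,x')=\mathbb E\,f(z_x)f(z_{x'}).$$

Put $q=K(x,x)$, $q'=K(x',x')$ and $\kappa=K(x,x')$. The integral in (3.1) gives

$$F(K)(x,x')=\frac14+\int_0^\infty\!\!\int_0^\infty e^{-(\omega^2q+\omega'^2q')/2}\,\frac{\sinh(\omega\omega'\kappa)}{\sinh\pi\omega\,\sinh\pi\omega'}\,d\omega\,d\omega'. \tag{3.2}$$

Since $f^2=f-f'$, the diagonal entries are

$$F(K)(x,x)=\Phi(q),\qquad \Phi(q)=\frac12-\int_0^\infty\frac{\omega\,e^{-\omega^2q/2}}{\sinh\pi\omega}\,d\omega. \tag{3.3}$$

In particular, no derivative of $\Phi$ has a zero on $(0,\infty)$.

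For $q,q'>0$ and signs $\sigma,\sigma'$, Sheppard's classical formula reads

$$\Pr(\operatorname{sgn}z_x=\sigma,\ \operatorname{sgn}z_{x'}=\sigma')=\frac{1+\sigma\sigma'\rho}{4},\qquad \rho=\frac2\pi\arcsin\frac{\kappa}{\sqrt{qq'}}. \tag{3.4}$$

Throughout, $Z$ is a standard normal variable and $J$ is the matrix with all entries one.

## 4 Threshold networks cannot prefer parity

In this section two patterns $x$ and $x'$ are sent through the same network. We show that the correlation

$$k(x,x')=\mathbb E\,y(x)y(x')$$

always lies in a certain cone, and then read off the consequences.

Let $\mathcal P$ be the set of nonnegative linear combinations of products of the factors

$$x_ix_i',\qquad 1-x_i,\qquad 1-x_i' \qquad (i=1,\dots,n),$$

the empty product included. This convex cone of functions on $\Omega\times\Omega$ is finitely generated, hence closed. It is also closed under multiplication.

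The following remark is used twice. Suppose that a closed convex cone of functions on a finite set is closed under multiplication and contains $\kappa$, $e^{-tq}$ and $e^{-tq'}$ for all $t>0$. Then it contains the function $\rho$ of (3.4). Indeed,

$$q^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tq}\,dt, \tag{4.1}$$

and the Taylor series of the arcsine has nonnegative coefficients and converges on $[-1,1]$.

### 4.1 The case of threshold units

Number the inputs $1,\dots,n$ and continue with the units, so that all connections go upwards. Let $h_i$ and $h_i'$ be the values of node $i$ for the two patterns. Define $\mathcal P_j$ in the same way as $\mathcal P$, using the factors $h_ih_i'$ for all nodes $i\le j$, and the factors $1-h_i$ and $1-h_i'$ for those nodes $i\le j$ whose values are 0 and 1. Thus $\mathcal P_n=\mathcal P$.

Given the values of the earlier nodes, the two net inputs of unit $j$ are Gaussian with

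$$q=\sum_ip_{ji}h_i^2,\qquad q'=\sum_ip_{ji}h_i'^2,\qquad \kappa=\sum_ip_{ji}h_ih_i'.$$

Clearly $\kappa\in\mathcal P_{j-1}$. The function $e^{-tq}$ is the product of the factors $\exp(-tp_{ji}h_i^2)$. Each of these is a positive constant or has the form $\lambda+(1-\lambda)(1-h_i)$ with $0<\lambda<1$. The same holds for $e^{-tq'}$. By the remark, $\rho\in\mathcal P_{j-1}$.

Table 1 lists all nonzero products of factors belonging to unit $j$, with their conditional expectations according to (3.4).

**Table 1: Averaging over the weights of one unit**

| values of the unit | product | conditional expectation |
|---|---|---|
| either kind | $1$ | $1$ |
| $0,1$ | $1-h_j$ or $1-h_j'$ | $1/2$ |
| $0,1$ | $h_jh_j'$ or $(1-h_j)(1-h_j')$ | $(1+\rho)/4$ |
| $-1,1$ | $h_jh_j'$ | $\rho$ |

So averaging over the weights of unit $j$ maps $\mathcal P_j$ into $\mathcal P_{j-1}$. Regard the output unit as a unit with values $\pm1$, so that $y(x)y(x')$ is one of the factors. Averaging over all units in descending order gives the following.

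**Conclusion:** *For every threshold network, $k\in\mathcal P$.*

### 4.2 The case of wide sigmoid layers

Take any sigmoid network and replace each hidden unit by a layer of $N$ units. Replace each connection by all the corresponding connections, and divide the variances of the connections leaving a layer by $N$. We call the limit $N\to\infty$ a *wide sigmoid network* (compare [3, 7]).

Given the earlier layers, the units of a layer are independent and identically distributed. By induction and the law of large numbers, their net inputs have the limit distribution $N(0,K_j)$, where

$$K_j(x,x')=\sum_{\text{sources }i}p_{ji}\,x_ix_i'+\sum_{\text{layers }i}p_{ji}\,F(K_i)(x,x'),\qquad x_0=x_0'=1 .$$

Call a positive semidefinite matrix $K$ *good* if $K\in\mathcal P$ and the function $(x,x')\mapsto c-K(x,x)$ lies in $\mathcal P$ for some constant $c$. The matrices $x_ix_i'$ are good, and so are positive combinations of good matrices.

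If $K$ is good, the exponential series shows that $e^{-tq}=e^{-tc}e^{t(c-q)}$ lies in $\mathcal P$. By symmetry so does $e^{-tq'}$. The Taylor coefficients of $\sinh$ are nonnegative, so (3.2) and (3.3) show that $F(K)$ is good. Hence all $K_j$ are good, and the remark applies to the output unit.

**Conclusion:** *For every wide sigmoid network, $k\in\mathcal P$.*

### 4.3 The resulting bounds

A nonzero product of the factors defining $\mathcal P$ equals $1_A(x)1_B(x')$ for two subcubes

$$A=\{x:\ x_i=1\text{ on }T,\ x_i=0\text{ on }U\},\qquad B=\{x:\ x_i=1\text{ on }T,\ x_i=0\text{ on }V\},$$

where $T$ is disjoint from $U\cup V$. So $k(x,x')=\sum c_{AB}1_A(x)1_B(x')$ with $c_{AB}\ge0$, and for every function $g$

$$\mathbb E\langle y,g\rangle^2=\sum c_{AB}\,\langle 1_A,g\rangle\langle 1_B,g\rangle. \tag{4.2}$$

Let $r(A)$ denote the number of coordinates fixed in $A$.

First take $g=\chi_S$. The product $\langle 1_A,\chi_S\rangle\langle 1_B,\chi_S\rangle$ equals $2^{-r(A)-r(B)}$ if $S\subseteq T\cup(U\cap V)$, and zero otherwise. Collecting terms gives numbers $c_R\ge0$ with

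$$\mathbb E\langle y,\chi_S\rangle^2=\sum_{R\supseteq S}c_R .$$

Summing over $S$ shows that the numbers $2^{|R|}c_R$ form a probability distribution on the sets $R$.

Next let $g$ be arbitrary, and let $g_A$ be its mean over $A$. Let $\nu$ be the distribution under which the $x_i$ are independent and equal to 1 with probability $1/3$. Then

$$2^{-r(A)-r(B)}\le 4^{-|T|}\,2^{-|U\cup V|}=(3/4)^{r(A\cap B)}\,\nu(A\cap B)\le(3/4)^{(r(A)+r(B))/2}\,\nu(A\cap B).$$

Since $k(x,x)=1$ for all $x$, we have $\sum c_{AB}\,\nu(A\cap B)=1$. Hence (4.2) is at most $\max_A(3/4)^{r(A)}g_A^2$.

Finally we show that every distribution of $R$ occurs in the limit, using hidden units with values $\pm1$. Fix $R$. A unit connected to $X_0$ and to the inputs in $R$ has $k(x,x')=1$ if $x$ and $x'$ agree on $R$, and $0<k(x,x')<1$ otherwise. Feed $N$ independent copies of a unit into a new unit, with all variances one. As $N\to\infty$ this replaces $k$ by $(2/\pi)\arcsin k$. Under repetition all values in $[0,1)$ tend to zero, so the spectrum tends to $2^{-|R|}1_{S\subseteq R}$.

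To mix such spectra, take a unit with two predecessors and let the variance of its connection from $X_0$ tend to zero. Up to sign, this unit copies the predecessor whose weight is larger in absolute value. The ratio of the two variances gives this choice any desired probability in $(0,1)$. Repeating this yields every mixture.

We have obtained the following result.

**Theorem 4.1** *Consider any threshold network or wide sigmoid network.*

*(a) There is a random subset $R$ of the inputs such that, for all $S$,*
$$\mathbb E\langle y,\chi_S\rangle^2=\mathbb E\big[2^{-|R|}\,1_{S\subseteq R}\big].$$
*This is the spectrum of a uniformly random function of the inputs in $R$. It does not increase when $S$ is enlarged, and it is at most $2^{-|S|}$. Every spectrum of this form is a limit of spectra of threshold networks.*

*(b) For every boolean function $g$,*
$$2\Pr(y=g)\le\mathbb E\langle y,g\rangle^2\le\max_A\,(3/4)^{r(A)}g_A^2,$$
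*where $A$ runs over all subcubes.*

The first inequality in (b) is (2.1). Together with (a) it shows that $n$-bit parity has probability at most $2^{-n-1}$. A chain of $n-1$ simplest XOR networks represents parity with probability at least $p^{n-1}$ for a constant $p>0$. So the best value for threshold networks is $2^{-\Theta(n)}$.

For $n=2$, the eight functions other than the $\pm\chi_S$ have all squared coefficients equal to $1/4$, so they contribute equally for every $S$. By (a), XOR is therefore at most as probable as each of $\pm1$, $\pm\chi_{\{1\}}$ and $\pm\chi_{\{2\}}$. Any two patterns of XOR are also fitted by one of these six functions. After two patterns the probability of XOR is thus at most $1/2$.

## 5 In sigmoid networks the variance of a net input can be chosen freely

From now on a symmetric matrix $K$ is described by the linear coordinates

$$q(x)=K(x,x),\qquad d(x,x')=K(x,x)+K(x',x')-2K(x,x'),$$

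and we write $K=(q,d)$. For a Gaussian net input, $q$ is the variance for one pattern and $d$ is the mean squared difference between two patterns. In this section we show that, up to a large additive constant, $q$ can be any function of the pattern while $d$ is arbitrarily small.

Following these two quantities through a network is the method of Poole et al. [8] and Schoenholz et al. [9]. The new ingredient is a pair of units in series that passes on a change of $q$ more strongly than a change of $d$.

### 5.1 The covariances that can be realized

For $s>0$ let $W$ be $N(0,s^2)$, independent of everything else, and put

$$\psi_s(t)=\tanh(Wf(t)),\qquad G_s(K)(x,x')=\mathbb E\,\psi_s(z_x)\psi_s(z_{x'}),\qquad z\sim N(0,K).$$

A unit that receives the value $f(z_x)$ through the weight $2W$ has the value $(1+\psi_s(z_x))/2$. Since $W$ is symmetric, its matrix of second moments is $(J+G_s(K))/4$.

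An absolute constant $s_1$ will be fixed in section 5.2. A sigmoid network is called $(\delta,s)$-*admissible* if

- each variance equals $\delta$, $4s_1^2$ or $4s^2$, and
- the output unit is fed only by $X_0$ and by hidden units, with variance $\delta$.

Fix a metric for convergence in distribution. We say that $K$ is *realizable* for $s$ if the distance from $N(0,K)$ to the set of distributions of output net inputs of $(\delta,s)$-admissible networks tends to zero as $\delta\to0$. Let $\mathcal K_s$ be the set of matrices all of whose positive multiples are realizable for $s$.

The cone $\mathcal K_s$ is closed, by the triangle inequality. It is convex, because merging the output units of two independent networks adds their net inputs. One connection from $X_0$ is dropped in the merging, which has no effect as $\delta\to0$.

Suppose that for each $\delta$ we have a unit whose vector of values $h_\delta\in[0,1]^\Omega$ converges in distribution to $h$. Let $a>0$, and connect $\lfloor a/\delta\rfloor$ independent copies of this unit, each with its own subnetwork, to a new output unit. Given the copies, the new net input is Gaussian with covariance $\delta J+\delta\sum h_\delta h_\delta^{\mathsf T}$. By Chebyshev's inequality this tends in probability to $a\,\mathbb E\,hh^{\mathsf T}$. So $\mathbb E\,hh^{\mathsf T}\in\mathcal K_s$, provided the subnetworks use only the three permitted variances.

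Apply this to $h=f(2WX_i)$, $h=f(z)$ and $h=f(2Wf(z))$, giving any further connection from $X_0$ the variance $\delta$. With $b=\mathbb E\tanh^2(s_1Z)>0$ we find

$$J\in\mathcal K_s,\qquad (1+b\,x_ix_i')_{x,x'}\in\mathcal K_s\quad(i=1,\dots,n), \tag{5.1}$$

$$K\in\mathcal K_s\ \Longrightarrow\ F(K),\ \ J+G_{s_1}(K),\ \ J+G_s(K)\in\mathcal K_s. \tag{5.2}$$

Let $\mathcal C_s$ be the closure of $\mathcal K_s+\mathbb RJ$. For $s=s_1$ we omit the index, so that $\mathcal K\subseteq\mathcal K_s$ and $\mathcal C\subseteq\mathcal C_s$ for all $s$. Note that

$$M\in\mathcal K_s+\mathbb RJ\ \Longrightarrow\ J+\lambda M\in\mathcal K_s\ \text{ for all small }\lambda>0. \tag{5.3}$$

### 5.2 Two units in series

Define

$$\alpha(s)=\tfrac12\,\mathbb E\big[(Z^2-1)(1-\psi_s(Z)^2)\big],\qquad \beta(s)=\mathbb E\,\psi_s'(Z)^2 .$$

The density of $W$, multiplied by $s\sqrt{2\pi}$, increases to the constant 1 as $s\to\infty$. For $a>0$ we have

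$$\int_{\mathbb R}\operatorname{sech}^2(wa)\,dw=\frac2a,\qquad \int_{\mathbb R}w^2\operatorname{sech}^4(wa)\,dw=\frac{\gamma}{a^3}.$$

Here $|w|\le|\sinh w|$ gives $\gamma\le\int\tanh^2w\,\operatorname{sech}^2w\,dw=2/3$. Moreover $1/f(t)=1+e^{-t}$ and $f'(t)^2/f(t)^3=(1-f(t))e^{-t}$. By dominated convergence,

$$s\sqrt{2\pi}\,\alpha(s)\to\mathbb E\big[(Z^2-1)(1+e^{-Z})\big]=\sqrt e,$$

$$s\sqrt{2\pi}\,\beta(s)\to\gamma\,\mathbb E\big[(1-f(Z))e^{-Z}\big]\le\tfrac23\sqrt e .$$

We fix $s_1$ so large that $\alpha=\alpha(s_1)$ exceeds $\beta=\beta(s_1)$. For the rest of this subsection, $\psi=\psi_{s_1}$ and $G=G_{s_1}$.

Let $M=(q,d)\in\mathcal K+\mathbb RJ$. The matrix $G(J)$ is a multiple of $J$. So by (5.2) and (5.3), for small $\lambda>0$,

$$\frac{G(J+\lambda M)-G(J)}{\lambda}\in\mathcal K+\mathbb RJ. \tag{5.4}$$

We compute the limit of (5.4) as $\lambda\to0$.

Its first coordinate is $(Q(1+\lambda q)-Q(1))/\lambda$, where $Q(t)=\mathbb E\,\psi(\sqrt t\,Z)^2$. Differentiating the Gaussian density gives $Q'(1)=\frac12\mathbb E[(Z^2-1)\psi(Z)^2]=-\alpha$. So the first coordinate tends to $-\alpha q$.

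Its second coordinate is $\mathbb E(\psi(z_{x'})-\psi(z_x))^2/\lambda$ with $z\sim N(0,J+\lambda M)$. The variables $z_x$ and $(z_{x'}-z_x)/\sqrt\lambda$ are jointly Gaussian. Their variances are $1+\lambda q(x)$ and $d(x,x')$, and their covariance is $O(\sqrt\lambda)$, so they are independent in the limit. Since $|\psi'|\le|W|$, dominated convergence shows that the second coordinate tends to $\beta d$.

Thus the linear map $(q,d)\mapsto(-q,(\beta/\alpha)d)$ sends $\mathcal K+\mathbb RJ$ into $\mathcal C$. By continuity it sends $\mathcal C$ into itself. Since $0\le\beta/\alpha<1$, its even iterates converge to $(q,0)$ and its odd iterates to $(-q,0)$.

**Conclusion:** *If $(q,d)\in\mathcal C$, then $(q,0)\in\mathcal C$ and $(-q,0)\in\mathcal C$.*

### 5.3 All diagonals occur

Let $L$ be the linear span of the diagonals of the matrices in $\mathcal K$. By the last conclusion, $(q,0)\in\mathcal C$ for all $q\in L$. We show that $L=\mathbb R^\Omega$.

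By (5.1) these diagonals include the positive affine functions $\ell_a(x)=a_0+\sum a_ix_i$ for all $a$ in a nonempty open subset of $\mathbb R^{n+1}$. By (5.2) and (3.3) they include the functions $\Phi(\ell_a(x))$.

Let $u$ be orthogonal to $L$. Then $\sum_xu(x)\Phi(\ell_a(x))=0$ on this open set. For a set $S$, differentiate once with respect to each $a_i$ with $i\in S$, and $n-|S|$ times with respect to $a_0$. This gives

$$\sum_xu(x)\,\Phi^{(n)}(\ell_a(x))\prod_{i\in S}x_i=0\qquad\text{for all }S.$$

The monomials span $\mathbb R^\Omega$ and $\Phi^{(n)}$ has no zeros on $(0,\infty)$. Hence $u=0$, which proves the following.

**Theorem 5.1** *For every function $q:\Omega\to\mathbb R$, the matrix $(q,0)$ lies in $\mathcal C$.*

## 6 Sigmoid networks can prefer every function

Let $g$ be a nonconstant boolean function. Put $d_g(x,x')=1$ if $g(x)\ne g(x')$, and $d_g(x,x')=0$ otherwise. Our aim is a net input with covariance $J-\tau d_g$, because such a net input depends on the pattern only through $g(x)$.

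Theorem 5.1 allows us to store $g$ in the variance. We first transfer it from the variance to the differences, and then amplify the differences.

### 6.1 From variances to differences

Let $M\in\mathcal K+\mathbb RJ$, and let $c$ be so large that $M+cJ\in\mathcal K$. By (5.2) the matrix $G_s(M+cJ)$ lies in $\mathcal C_s$. Theorem 5.1 lets us cancel its first coordinate without changing the second. After scaling we obtain $(0,D)\in\mathcal C_s$, where

$$D(x,x')=s\sqrt{2\pi}\,e^{-c/2}\,\mathbb E\big(\psi_s(z_x)-\psi_s(z_{x'})\big)^2,\qquad z\sim N(0,M+cJ). \tag{6.1}$$

Let first $s\to\infty$, then $c\to\infty$, and finally $M\to(g,0)$. The last limit is available by theorem 5.1. Theorem A.1 of the appendix shows that $D(x,x')$ tends to

$$H\big(e^{-g(x)/2},e^{-g(x')/2}\big),\qquad\text{where}\quad H(a,a')=\int_{\mathbb R}(\tanh wa-\tanh wa')^2\,dw. \tag{6.2}$$

The function $H$ is symmetric and vanishes exactly for $a=a'$. So (6.2) is a positive multiple of $d_g$. For any required accuracy we can therefore choose $M$, and then $c$, such that all sufficiently large $s$ achieve it.

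**Conclusion:** *There are matrices $(0,d_s)\in\mathcal C_s$ with $d_s\to d_g$ as $s\to\infty$.*

### 6.2 Amplification

An element of $\mathcal C_s$ describes only a small deviation from a net input that is the same for all patterns. We enlarge this deviation with ordinary layers in the expanding regime of [8].

For $0\le t\le1$ let $Z,Z'$ be standard normal with correlation $1-t$. For a constant $v>0$ put

$$\varphi(t)=1-\frac{\mathbb E f(vZ)f(vZ')}{\mathbb E f(vZ)^2}.$$

The Hermite expansion of $f(v\,\cdot)$ gives $1-\varphi(t)=\sum_k b_k(1-t)^k$ with $b_k\ge0$ and $\sum b_k=1$. Also $\sum k^2b_k<\infty$, because $f'$ and $f''$ are bounded. Hence $\varphi:[0,1]\to[0,1]$ is increasing, concave and twice continuously differentiable, with $\varphi(0)=0$.

As $v\to\infty$, (3.4) gives $\varphi(t)\to\arccos(1-t)/\pi$. Since $\cos(\pi/5)=(1+\sqrt5)/4>4/5$, we have

$$\frac{\arccos(4/5)}{\pi}>\frac15. \tag{6.3}$$

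So we can fix $v$ with $\varphi(1/5)>1/5$. Put $m=\varphi'(0)$ and let $\varphi^N$ be the $N$-th iterate of $\varphi$. By theorem A.2, $m>1$ and

$$\Lambda(t)=\lim_{N\to\infty}\varphi^N(m^{-N}t)$$

is a continuous function on $[0,\infty)$ with $\Lambda(0)=0$ that takes every value in $[0,1/5]$. Below, $\varphi$ and $\Lambda$ are applied to matrices entry by entry.

Let $D$ have zero diagonal and entries in $[0,1]$. If $J-D$ is positive semidefinite, then $F(v^2(J-D))$ is a positive multiple of $J-\varphi(D)$. So by (5.2),

$$J-D\in\mathcal K_s\ \Longrightarrow\ J-\varphi(D)\in\mathcal K_s. \tag{6.4}$$

Now let $(0,d)\in\mathcal C_s$. As a matrix, $(0,d)$ is $-d/2$, so $-d$ is a limit of elements of $\mathcal K_s+\mathbb RJ$.

These elements can be taken with diagonal exactly zero. Indeed, the diagonals of the elements of $\mathcal K+\mathbb RJ$ form a convex set, which is dense in $\mathbb R^\Omega$ by theorem 5.1 and is therefore all of $\mathbb R^\Omega$. Fix elements whose diagonals are plus and minus the unit vectors. Adding nonnegative multiples of them, with coefficients tending to zero, corrects the diagonals of the approximating sequence.

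So there are matrices $-d^{(l)}\in\mathcal K_s+\mathbb RJ$ with zero diagonal and $d^{(l)}\to d$. By (5.3), $J-m^{-N}d^{(l)}\in\mathcal K_s$ for large $N$. This matrix is positive semidefinite, so $d^{(l)}$ has nonnegative entries. Apply (6.4) $N$ times, let $N\to\infty$, and then let $l\to\infty$. Since $\mathcal K_s$ is closed, we arrive at the following.

**Conclusion:** *If $(0,d)\in\mathcal C_s$, then $J-\Lambda(d)\in\mathcal K_s$.*

### 6.3 The a priori distribution

Given $\tau\in[0,1/5]$, choose $t$ with $\Lambda(t)=\tau$. The conclusions of sections 6.1 and 6.2 give

$$J-\Lambda(td_s)\in\mathcal K_s,\qquad J-\Lambda(td_s)\to J-\tau d_g\quad(s\to\infty). \tag{6.5}$$

So by taking $s$ large and then $\delta$ small, we obtain admissible networks whose net input is as close in distribution to $N(0,J-\tau d_g)$ as we wish.

A vector with this limit distribution has the form $z_x=\zeta_{g(x)}$, where $\zeta_1$ and $\zeta_{-1}$ are standard normal with correlation $1-\tau$. Its sign is $g$, $-g$ or a constant. By (3.4) the sign is $g$ with probability $\arccos(1-\tau)/2\pi$. For $\tau=1/5$ this exceeds $1/10$, by (6.3).

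Almost surely no coordinate of the limit vector is zero, so the probabilities of all sign patterns converge. There are finitely many functions $g$, so one $s$ and one $\delta$ serve for all of them. This proves our main theorem.

**Theorem 6.1** *For every $n$ and $\varepsilon>0$ there are three positive numbers with the following property. For each nonconstant boolean function $g$ of $n$ inputs there is a finite sigmoid network, all of whose variances are among these three numbers, such that*

$$\Pr(y=g)>\frac1{10}\qquad\text{and}\qquad\Pr\big(y\notin\{g,-g,1,-1\}\big)<\varepsilon .$$

One positive and one negative example of $g$ rule out $-g$ and both constants. After these two examples the probability of $g$ exceeds $1-10\varepsilon$.

The constant $1/10$ is within a factor $5/2$ of the best possible. All node values in a sigmoid network are nonnegative, so $\rho\ge0$ at the output unit. By (3.4), $\Pr(y=g)\le1/4$ for every nonconstant $g$.

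It remains to combine several functions. Let $\mu$ be a probability distribution on the nonconstant functions with $\mu(g)=\mu(-g)$, and let $0<\eta<1/5$. For each nonconstant $g$ choose $\tau_g\in[0,1/5]$ with $\arccos(1-\tau_g)/\pi=\eta\mu(g)$. Take independent units $h_g$ whose net inputs approximate $N(0,a(J-\tau_gd_g))$. This is possible for every $a>0$, by (6.5) and because $\mathcal K_s$ is a cone. Connect these units and $X_0$ to the output unit with variance $\delta$. This common variance has no influence on the sign of the net input.

Let $\delta\to0$, then $s\to\infty$, and then $a\to\infty$. In the limit, with probability $\eta\mu(g)$ the unit $h_g$ is the indicator of $\{g=1\}$ or of $\{g=-1\}$, with equal chances. Otherwise it is the constant 0 or 1, again with equal chances. The limiting net input of the output unit, divided by $\sqrt\delta$, almost surely has no zero coordinate, so the distribution of $y$ converges too. There are three cases:

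- All the units are constant. Then $y$ is constant.
- Exactly one unit $h_g$ is nonconstant. Then $y$ is $g$, $-g$ or a constant, and each of $\pm g$ has the same conditional probability $c_0>0$. This number does not depend on $g$, since all output weights have the same variance.
- Two or more units are nonconstant. This has probability $O(\eta^2)$.

Hence $\Pr(y=g)=2c_0\eta\,\mu(g)+O(\eta^2)$ for every nonconstant $g$. Taking $\eta$ small gives the following.

**Theorem 6.2** *Let $\mu$ be a probability distribution on the nonconstant boolean functions of $n$ inputs with $\mu(g)=\mu(-g)$, and let $\varepsilon>0$. There is a finite sigmoid network with at most three different variances such that*

$$\big|\Pr(y=g\mid y\text{ is not constant})-\mu(g)\big|<\varepsilon\qquad\text{for all nonconstant }g.$$

By (2.1) the condition on $\mu$ is necessary.

## 7 Conclusions

For threshold units with Gaussian weights, the low a priori probability of parity cannot be repaired by any choice of graph or variances. Their spectra are, up to limits, exactly those of uniformly random functions of random sets of inputs. Wide sigmoid layers are subject to the same bounds.

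For finite sigmoid networks the low probability is a property of the particular network. The symmetry under negation is the only restriction on their preferences among nonconstant functions. The difference comes from units with a single large weight, which distinguish a small input from a very small one. Such a unit reacts strongly to the variance of the preceding net input, whereas a threshold unit sees only the sign of that net input.

Theorems 6.1 and 6.2 are existence results. The proof passes through several limits and gives no useful bound on the size of the network or on the ratios of the three variances. It also needs the input values 0 and 1. With inputs $\pm1$ the a priori distribution is invariant under the negation of each input, so theorem 6.1 then fails, for example for AND. Our statements on generalization concern conditioning as in [4, 10], and we have proved nothing about backpropagation.

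Two questions remain open. We do not know whether a sigmoid network can prefer parity when all its weights have the same variance. For threshold networks, we do not know whether XOR can be the more probable completion of three of its four patterns.

## APPENDIX: Two limit theorems

### The limit for a very large weight

**Theorem A.1** *Let $M=(q,d)$ be such that $M+cJ$ is positive semidefinite for large $c$. Let $D$ and $H$ be given by (6.1) and (6.2). Then*

$$\lim_{c\to\infty}\lim_{s\to\infty}D(x,x')=e^{q(x)/2}\,\mathbb E\,H(1,e^\Delta),$$

*where $\Delta$ is normal with mean $(q(x)-q(x')+d(x,x'))/2$ and variance $d(x,x')$. The right-hand side is continuous in $(q,d)$ for $d\ge0$. For $d=0$ it equals $H(e^{-q(x)/2},e^{-q(x')/2})$.*

**Proof** For $0\le u\le u'\le1$ we have $(u'-u)^2\le(1-u)^2\le1-u^2$. So for $a,a'>0$ the integrand of $H(a,a')$ is at most $\operatorname{sech}^2wa+\operatorname{sech}^2wa'$. It follows that $H$ is continuous on $(0,\infty)^2$. Integrating this bound, and substituting in the integral, gives

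$$H(a,a')\le\frac2a+\frac2{a'},\qquad H(\lambda a,\lambda a')=\frac{H(a,a')}{\lambda}\quad(\lambda>0). \tag{A.1}$$

By monotone convergence, as in section 5.2,

$$\lim_{s\to\infty}D(x,x')=e^{-c/2}\,\mathbb E\,H\big(f(z_x),f(z_{x'})\big).$$

Put $\xi=e^{z_x}$ and $\Delta=z_{x'}-z_x$. The homogeneity in (A.1) gives

$$H\big(f(z_x),f(z_{x'})\big)=e^{-z_x}\,\Psi,\qquad \Psi=H\Big(\frac1{1+\xi},\ \frac1{e^{-\Delta}+\xi}\Big).$$

We have $\mathbb E\,e^{-z_x}=e^{(q(x)+c)/2}$. Weighting the distribution of $z$ by $e^{-z_x}$ and normalizing leaves the covariance unchanged and shifts the mean by minus column $x$ of $M+cJ$. Writing $\tilde{\mathbb E}$ for the expectation after this shift, we obtain

$$\lim_{s\to\infty}D(x,x')=e^{q(x)/2}\,\tilde{\mathbb E}\,\Psi .$$

After the shift, $\Delta$ has mean $M(x,x)-M(x,x')$ and variance $d(x,x')$. This is the distribution stated in the theorem, and it does not depend on $c$. Furthermore $\tilde{\mathbb E}\,\xi=e^{-(q(x)+c)/2}$, which tends to zero as $c\to\infty$. So $\Psi$ converges in distribution to $H(1,e^\Delta)$. By (A.1) we have $\Psi\le2+2e^{-\Delta}+4\xi$, so $\Psi$ is uniformly integrable as $c\to\infty$. This proves the formula.

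The continuity follows by dominated convergence from $H(1,e^\Delta)\le2+2e^{-\Delta}$. For $d=0$ we have $\Delta=(q(x)-q(x'))/2$, and the homogeneity with $\lambda=e^{-q(x)/2}$ gives the stated value. ❑

### Iteration near a repelling fixed point

The function $\Lambda$ below is the classical Poincaré–Koenigs function of the fixed point 0. We include the short proof of the properties used in section 6.2.

**Theorem A.2** *Let $\varphi:[0,1]\to[0,1]$ be increasing, concave and twice continuously differentiable, with $\varphi(0)=0$ and $\varphi(1/5)>1/5$. Then $m=\varphi'(0)>1$, and $\Lambda(t)=\lim_N\varphi^N(m^{-N}t)$ exists for all $t\ge0$. The function $\Lambda$ is continuous, satisfies $\Lambda(0)=0$, and takes every value in $[0,1/5]$.*

**Proof** Concavity gives $\varphi(t)>t$ on $(0,1/5]$, $m>1$ and $0\le\varphi'\le m$. There is a constant $C$ with $mt-Ct^2\le\varphi(t)\le mt$.

The function $\Lambda_N(t)=\varphi^N(m^{-N}t)$ is defined on $[0,m^N]$ and has Lipschitz constant at most one. Since $\varphi(t)\le mt$, we have $\Lambda_{N+1}\le\Lambda_N$ on this interval. So the limit $\Lambda$ exists and is continuous, with $\Lambda(0)=0$ and

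$$\Lambda(mt)=\varphi(\Lambda(t)).$$

Put $t_k=\varphi^k(m^{-N}t)$. Then $t_k\le m^{k-N}t$ and $t_{k+1}\ge mt_k-Ct_k^2$. Hence

$$\Lambda_N(t)=t_N\ge t-C\sum_{k=0}^{N-1}m^{N-1-k}\,m^{2(k-N)}\,t^2\ge t-\frac{Ct^2}{m-1}.$$

So $\Lambda(t)>0$ for some small $t>0$. If the numbers $\Lambda(m^kt)=\varphi^k(\Lambda(t))$ all stayed in $(0,1/5]$, they would increase to a fixed point of $\varphi$ in that interval, and there is none. Thus $\Lambda$ exceeds $1/5$ somewhere, and the intermediate value theorem finishes the proof. ❑
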